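\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hL}{\hat{L}}
\newcommand{\hG}{\hat{G}}
\newcommand{\Sig}{\Sigma_{\epsilon}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\pMIC}{p^*_{\mathrm{MIC}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}

\title{Flat Loss in Vector Autoregression by Uniqueness of Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

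\begin{document}
\maketitle

\begin{abstract}
The mean square information criterion (MIC) of Hellstern and Shojaie selects the order of a vector autoregression. It rests on their flat loss theorem: the expected squared prediction error falls strictly up to the true order and equals the trace of the noise covariance from there on. The original proof computes the change in loss at each lag by block matrix inversion, and Whittle's recursion computes the same quantity by backward prediction. We show that this computation can be omitted. If an extra lag leaves the loss unchanged, then the old coefficients followed by a zero block are the unique least squares solution at the new order, and this contradicts the hypotheses at once. The argument gives the whole theorem in a few lines. We also prove consistency of the sample loss without differentiating a matrix inverse, at the rate $O_P(n^{-1/2})$. This second result uses a customary martingale condition on the noise, and an example shows that it is false if the noise is only uncorrelated.
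\end{abstract}

\section{Introduction}\label{sec:intro}

A vector autoregressive (VAR) model predicts a multivariate time series linearly from its most recent values. The number of values to use, the order, is usually chosen by adding a penalty to a measure of fit. The classical criteria measure fit by the log determinant of the residual covariance \citep{quinn1980,lutkepohl2005,nielsen2006}. The mean square information criterion (MIC) of \citet{hellstern2025} uses the trace instead. Their main result, the flat loss theorem, describes the population value of this trace: it decreases strictly until the true order is reached, and is constant afterwards.

Perhaps the best known tool for studying prediction error across orders is the multivariate Levinson--Durbin recursion of \citet{whittle1963}; see also \citet{morf1978} and \citet[Section~11.4]{brockwell1991}. It gives an exact formula for the gain from one more lag. \citet{hellstern2025} obtain the trace of this formula by inverting a partitioned autocovariance matrix. They then determine its sign from positivity of a Schur complement and from the Yule--Walker equations. Either route calculates more than is needed, since the theorem asks only whether the gain vanishes.

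We give a proof that never calculates the gain. It uses a single fact about least squares, proved by expanding a square: coefficients whose residual is uncorrelated with linearly independent regressors are the unique minimizer. This fact is classical \citep[Theorem~2.3.1]{brockwell1991}, as is its use to show that lags beyond the true order do not help prediction \citep[Section~3.4]{brockwell1991}. Our contribution is to observe that it also settles the strict decrease, so that nothing else is required. We treat the sample loss in the same spirit, by comparing two objective functions before minimizing them. That device is borrowed from the analysis of sketched least squares (\citealp{sarlos2006}; \citealp[Proposition~5.3]{kireeva2024}).

Section~\ref{sec:idea} illustrates the idea on a scalar process. Section~\ref{sec:multi} states the results and compares the proofs, and Section~\ref{sec:discussion} concludes. The assumptions are in Appendix~\ref{app:assumptions}. The flat loss theorem is proved in Appendices~\ref{app:ls} and~\ref{app:flat}, and the other results are proved after it.

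\textit{Notation:} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Bold letters denote observations and hats denote sample quantities. At order zero, regressor vectors and coefficient matrices are empty, and their product is zero.

\section{The idea}\label{sec:idea}

Consider a stable scalar process $Z_t=a_1Z_{t-1}+a_2Z_{t-2}+\epsilon_t$ with $a_2\neq0$ and autocovariances $\gamma_h$, where $\gamma_0>0$. The best linear predictors of orders $0,1,2,3,4,\dots$ have coefficient vectors
\[
(\,),\qquad (\gamma_1/\gamma_0),\qquad (a_1,a_2),\qquad (a_1,a_2,0),\qquad (a_1,a_2,0,0),\qquad\dots
\]
From order two on, the residual is $\epsilon_t$, so the loss is the variance of the noise.

Appending a zero to a coefficient vector does not change its loss. Since the best vector of each order is unique, the loss stalls exactly when a vector in the list is its predecessor with a zero appended. This cannot happen at order two, because $a_2\neq0$. It happens at order one exactly when $\gamma_1=0$, that is, when the previous residual is uncorrelated with the new lag. The irreducibility assumption of \citet{hellstern2025} excludes this event. None of this reasoning depends on the order being two or on the coefficients being scalars.

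\section{The multivariate case}\label{sec:multi}

Let $Z_t\in\R^k$, $t\in\mathbb{Z}$, be a mean zero, weakly stationary VAR process of order $p_0$:
\begin{equation}\label{eq:model}
Z_t=\sum_{i=1}^{p_0}A_iZ_{t-i}+\epsilon_t,\qquad
\E(\epsilon_t)=0,\quad \E(\epsilon_t\epsilon_t^T)=\Sig,\quad \E(\epsilon_t\epsilon_s^T)=0\ \ (s\neq t).
\end{equation}
As usual, calling $p_0$ the order means that $A_{p_0}\neq0$ if $p_0\geq1$. Fix a largest candidate order $\pmax\geq\max(p_0,1)$, and put
\[
\Gamma_h=\E(Z_tZ_{t-h}^T),\qquad
X_p=\begin{bmatrix}Z_{t-1}^T&\dots&Z_{t-p}^T\end{bmatrix}^T,\qquad
T_p=\E(X_pX_p^T).
\]
The loss of a coefficient matrix $B\in\R^{k\times kp}$ and the loss at order $p$ are
\[
L(p,B)=\E\|Z_t-BX_p\|^2,\qquad L(p)=\min_B L(p,B).
\]
Appendix~\ref{app:ls} checks that $L(p)$ is the quantity that \citet{hellstern2025} call $L_{\mathrm{VAR}}(p)$. The following is their Theorem~1.

\begin{theorem}[Flat loss]\label{thm:flat}
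Let $Z_t$ follow \eqref{eq:model} and satisfy Assumptions~\ref{asm:stab} (stability), \ref{asm:inv} (invertibility) and \ref{asm:irr} (irreducibility). Then
\[
L(p)<L(p-1)\quad\text{for }1\leq p\leq p_0,\qquad\qquad
L(p)=\Tr(\Sig)\quad\text{for }p\geq p_0.
\]
\end{theorem}

Our proof uses irreducibility only for the inequalities with $p<p_0$. These are not needed to identify the order, so Corollary~1 of \citet{hellstern2025} holds without that assumption.

\begin{corollary}\label{cor:pop}
Under \eqref{eq:model} and Assumptions~\ref{asm:stab} and~\ref{asm:inv}, the number
\[
M=\min_{0\leq p<p_0}\frac{L(p)-L(p_0)}{p_0-p}\qquad(M=\infty\text{ if }p_0=0)
\]
is positive. For each $\lambda\in(0,M)$, the only minimizer of $L(p)+\lambda p$ on $\{0,\dots,\pmax\}$ is $p_0$.
\end{corollary}

Now let $\bz_1,\dots,\bz_n$ be the observations, either raw or centered at their sample mean. With $\bx_{t,p}=[\bz_{t-1}^T\ \dots\ \bz_{t-p}^T]^T$, the sample losses are
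\[
\hL(p,B)=\frac1{n-p}\sum_{t=p+1}^n\|\bz_t-B\bx_{t,p}\|^2,\qquad \hL(p)=\min_B\hL(p,B).
\]
For a fixed $\lambda\in(0,M)$, the estimator $\pMIC$ is any minimizer of $\hL(p)+\lambda p$ on $\{0,\dots,\pmax\}$.

Theorem~2 of \citet{hellstern2025} asserts that $\hL(p)-L(p)=o_P(n^{-1/2+\delta})$ for every $\delta>0$ when the errors are standard white noise. They spell this term out as the conditions in \eqref{eq:model}, and under those conditions alone the assertion is false (Example~\ref{ex:counter}). In \citet[Definition~3.1]{lutkepohl2005} the term also includes independence and bounded fourth moments. Our Assumption~\ref{asm:noise} is weaker than that definition.

\begin{theorem}[Consistency of the sample loss]\label{thm:sample}
Under \eqref{eq:model} and Assumptions~\ref{asm:stab}, \ref{asm:inv} and~\ref{asm:noise} (noise), for $0\leq p\leq\pmax$,
\[
|\hL(p)-L(p)|=O_P(n^{-1/2}).
\]
In particular, the difference is $o_P(n^{-1/2+\delta})$ for every $\delta>0$.
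\end{theorem}

\begin{corollary}[Consistency of the selected order]\label{cor:order}
Under the hypotheses of Theorem~\ref{thm:sample}, $P(\pMIC=p_0)\to1$.
\end{corollary}

\subsection{Relationship to other proofs}

Let $V_p$ be the residual covariance at order $p$, so that $L(p)=\Tr(V_p)$. Whittle's recursion gives
\begin{equation}\label{eq:whittle}
V_p=V_{p-1}-\Delta_pU_{p-1}^{-1}\Delta_p^T,
\end{equation}
where $\Delta_p$ is defined in \eqref{eq:delta} below and $U_{p-1}$ is the residual covariance in the backward regression of $Z_{t-p}$ on $X_{p-1}$. A self-contained proof of Theorem~\ref{thm:flat} along these lines must derive \eqref{eq:whittle}, show that $U_{p-1}$ is positive definite, determine $\Delta_p$ for $p\geq p_0$, and evaluate $V_{p_0}$. \citet{hellstern2025} derive the traced identity algebraically, after a Kronecker product calculation of $L(p)$; their matrix $H$ is $U_{p-1}^{-1}$. The textbook derivation is shorter. It starts from the orthogonality of least squares residuals and then constructs the backward residual. Our proof uses only that starting point. It needs no backward regression, block inverse, Schur complement or formula for $L(p-1)-L(p)$.

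For Theorem~\ref{thm:sample}, the original proof differentiates the loss as a function of the autocovariances and applies the mean value theorem along a segment of invertible matrices. It then cites \citet{quinn1980} for the rate. We replace the first step by an inequality that holds for every data set, including those with singular design, and we prove the rate directly.

\section{Discussion}\label{sec:discussion}

The flat loss theorem is a consequence of the uniqueness of least squares coefficients. The proof also shows what each hypothesis is for. Stability makes the noise uncorrelated with the past, and invertibility gives uniqueness. Irreducibility is necessary and sufficient for strict decrease below the true order (Remark~\ref{rem:irr}), but plays no part in order selection. The last point agrees with what is known for log determinant criteria \citep[Theorem~2.4]{nielsen2006}. Like the results they reprove, our corollaries concern a fixed penalty $\lambda\in(0,M)$. We make no claim about the self-tuned penalty that \citet{hellstern2025} use in practice.

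\appendix
\part*{Appendix}

\section{Assumptions}\label{app:assumptions}

The first three assumptions are those of \citet{hellstern2025}. The fourth is used only for the sample loss.

\begin{assumption}[Stability]\label{asm:stab}
The polynomial $\det(I_k-A_1z-\dots-A_{p_0}z^{p_0})$ has no zero with $|z|\leq1$.
\end{assumption}

We use stability through the usual moving average representation \citep[Section~2.1]{lutkepohl2005}:
\begin{equation}\label{eq:ma}
Z_t=\sum_{j\geq0}\Phi_j\epsilon_{t-j}\quad\text{in mean square},\qquad \sum_{j\geq0}\|\Phi_j\|<\infty.
\end{equation}
To obtain it, write \eqref{eq:model} in companion form and iterate. The companion matrix has spectral radius below one, so its powers decay geometrically and the remainder tends to zero in mean square. By \eqref{eq:ma}, $\E(\epsilon_tX_p^T)=0$ for every $p$.

\begin{assumption}[Invertibility]\label{asm:inv}
The matrix $T_{\pmax}$ is invertible.
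\end{assumption}

Being a covariance matrix, $T_{\pmax}$ is then positive definite, and so are its principal submatrices $T_p$, $p\leq\pmax$. For these orders, set $A_p^*=[\Gamma_1\ \dots\ \Gamma_p]\,T_p^{-1}$. The covariance between the residual at order $p-1$ and the next lag is
\begin{equation}\label{eq:delta}
\Delta_p=\E\left[(Z_t-A_{p-1}^*X_{p-1})Z_{t-p}^T\right]
=\Gamma_p-\begin{bmatrix}\Gamma_1&\dots&\Gamma_{p-1}\end{bmatrix}T_{p-1}^{-1}
\begin{bmatrix}\Gamma_{p-1}\\ \vdots\\ \Gamma_1\end{bmatrix},
\end{equation}
with $\Delta_1=\Gamma_1$.

\begin{assumption}[Irreducibility]\label{asm:irr}
$\Delta_p\neq0$ for $1\leq p<p_0$.
\end{assumption}

The block sizes in the displayed Assumption~3 of \citet{hellstern2025} do not match. We have stated the condition in the form used in their proof, where $-\Delta_p$ appears as $gB^{-1}C^T-\Gamma_p$. Remark~\ref{rem:irr} shows that no weaker condition would suffice.

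\begin{assumption}[Noise]\label{asm:noise}
With $\mathcal F_t=\sigma(\epsilon_s:s\leq t)$,
\[
\E(\epsilon_t\mid\mathcal F_{t-1})=0,\qquad
\E(\epsilon_t\epsilon_t^T\mid\mathcal F_{t-1})=\Sig,\qquad
\kappa:=\sup_t\E\|\epsilon_t\|^4<\infty.
\]
\end{assumption}

This holds whenever the errors in \eqref{eq:model} are independent with bounded fourth moments. They need not be continuous or identically distributed.

\section{Minimizing the multivariate loss}\label{app:ls}

This section proves the fact about least squares on which Theorem~\ref{thm:flat} rests.

\begin{lemma}\label{lem:ls}
Any $B_0\in\R^{k\times kp}$ that solves the normal equations
\begin{equation}\label{eq:normal}
\E\left[(Z_t-B_0X_p)X_p^T\right]=0
\end{equation}
minimizes $L(p,\cdot)$. If $T_p$ is positive definite, then $A_p^*$ solves \eqref{eq:normal} and is the only minimizer.
\end{lemma}

\begin{proof}
Write $Z_t-BX_p=(Z_t-B_0X_p)+(B_0-B)X_p$ and expand the square. The cross term has mean zero by \eqref{eq:normal}, so
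\[
L(p,B)=L(p,B_0)+\E\|(B_0-B)X_p\|^2.
\]
If $T_p$ is positive definite, the last term is positive for $B\neq B_0$. Finally, \eqref{eq:normal} reads $B_0T_p=[\Gamma_1\ \dots\ \Gamma_p]$, which $A_p^*$ solves.
\end{proof}

In particular, $L(p)=L(p,A_p^*)$ for $p\leq\pmax$, and this is the definition of $L_{\mathrm{VAR}}(p)$ in \citet{hellstern2025}. Their Equation~(1) also follows, although we do not need it: by \eqref{eq:normal},
\[
L(p)=\Tr\E\left[(Z_t-A_p^*X_p)Z_t^T\right]=\Tr(\Gamma_0)-\Tr\left(A_p^*[\Gamma_1\ \dots\ \Gamma_p]^T\right).
\]

\section{Proofs}

\subsection{Flat loss}\label{app:flat}

We apply Lemma~\ref{lem:ls} twice, each time to a coefficient matrix extended by zeros.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $p\geq p_0$. The matrix $[A_1\ \dots\ A_{p_0}\ 0\ \dots\ 0]$ leaves the residual $\epsilon_t$, which is uncorrelated with $X_p$. By Lemma~\ref{lem:ls} it is a minimizer. Hence $L(p)=\E\|\epsilon_t\|^2=\Tr(\Sig)$, and $A_{p_0}^*=[A_1\ \dots\ A_{p_0}]$.

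Let $1\leq p\leq p_0$. The matrix $[A_{p-1}^*\ 0]$ has loss $L(p-1)$, so by Lemma~\ref{lem:ls} we have $L(p)<L(p-1)$ unless
\[
[A_{p-1}^*\ \ 0]=A_p^*.
\]
For $p=p_0$, this equality gives $A_{p_0}=0$, contrary to the definition of the order. For $p<p_0$, it makes $[A_{p-1}^*\ 0]$ a solution of \eqref{eq:normal}, whose last block then reads $\Delta_p=0$, contrary to Assumption~\ref{asm:irr}.
\end{proof}

\begin{remark}\label{rem:irr}
The matrix $[A_{p-1}^*\ 0]$ always satisfies the first $p-1$ blocks of \eqref{eq:normal}, and it satisfies the last exactly when $\Delta_p=0$. Thus, for $1\leq p\leq\pmax$, we have $L(p)=L(p-1)$ if and only if $\Delta_p=0$. So Assumption~\ref{asm:irr} is necessary for Theorem~\ref{thm:flat}. The original proof also invokes it at $p=p_0$, where it is not stated. The argument above shows that $\Delta_{p_0}\neq0$ is equivalent to $A_{p_0}\neq0$.
\end{remark}

\subsection{Recovering the order from the penalized loss}

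\begin{proof}[Proof of Corollary~\ref{cor:pop}]
Appending zero blocks shows that $L(p)$ is nonincreasing in $p$. The proof of Theorem~\ref{thm:flat} did not use Assumption~\ref{asm:irr} for any $p\geq p_0$. Hence $L(p)\geq L(p_0-1)>L(p_0)$ for $p<p_0$, and $M>0$. The penalized loss at $p$ exceeds the one at $p_0$ by at least $(M-\lambda)(p_0-p)>0$ if $p<p_0$, and by $\lambda(p-p_0)>0$ if $p>p_0$.
\end{proof}

\subsection{Convergence of the sample loss}

Fix $p\leq\pmax$. Stack the response and regressors as $W_t=[Z_t^T\ \dots\ Z_{t-p}^T]^T$, let $\bw_t$ be the corresponding vector of observations, and put
\[
G=\E(W_tW_t^T),\qquad \hG=\frac1{n-p}\sum_{t=p+1}^n\bw_t\bw_t^T.
\]
Theorem~\ref{thm:sample} combines a deterministic inequality with a moment bound.

\begin{lemma}\label{lem:compare}
Under \eqref{eq:model} and Assumptions~\ref{asm:stab} and~\ref{asm:inv}, there is a constant $c$ such that, for every $n>p$ and every data set,
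\[
|\hL(p)-L(p)|\leq c\,L(p)\,\|\hG-G\|.
\]
\end{lemma}

\begin{lemma}\label{lem:moment}
Under \eqref{eq:model} and Assumptions~\ref{asm:stab} and~\ref{asm:noise}, $\|\hG-G\|=O_P(n^{-1/2})$, for raw and for centered observations.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sample} and Corollary~\ref{cor:order}]
The theorem follows by substituting Lemma~\ref{lem:moment} into Lemma~\ref{lem:compare}. Each of the finitely many scores $\hL(p)+\lambda p$ therefore converges in probability to $L(p)+\lambda p$. By Corollary~\ref{cor:pop}, the limit at $p_0$ is strictly the smallest, so $P(\pMIC=p_0)\to1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $\eta=\|\hG-G\|$ and $C=[I_k\ \ {-B}]$. Since $L(p,B)=\Tr(CGC^T)$ and $\hL(p,B)=\Tr(C\hG C^T)$,
\[
|\hL(p,B)-L(p,B)|\leq\eta\,(k+\|B\|^2).
\]
If $\mu>0$ is the smallest eigenvalue of $T_{\pmax}$, then
\[
\mu\|B\|^2\leq\E\|BX_p\|^2\leq2\Tr(\Gamma_0)+2L(p,B).
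\]
Also $L(p,B)\geq L(\pmax)=\Tr(\Sig)$. This trace is positive, since otherwise $Z_t=0$ by \eqref{eq:ma}, contrary to Assumption~\ref{asm:inv}. It follows that $k+\|B\|^2\leq cL(p,B)$ with $c=2/\mu+(k+2\Tr(\Gamma_0)/\mu)/\Tr(\Sig)$. Therefore
\[
(1-c\eta)L(p,B)\leq\hL(p,B)\leq(1+c\eta)L(p,B)\qquad\text{for all }B.
\]
Minimizing over $B$ gives $\hL(p)\leq(1+c\eta)L(p)$ and, if $c\eta\leq1$, also $\hL(p)\geq(1-c\eta)L(p)$. If $c\eta>1$, the latter holds because $\hL(p)\geq0$.
\end{proof}

The last proof uses the classical expansion of a sample autocovariance into products of innovations; see \citet{hannan1972}.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Consider raw observations first, and put $N=n-p$. By \eqref{eq:ma}, $W_t=\sum_{j\geq0}\Psi_j\epsilon_{t-j}$ with $K:=\sum_j\|\Psi_j\|<\infty$. Hence
\[
\hG-G=\sum_{i,j\geq0}\Psi_i\Bigl(\frac1N\sum_{t=p+1}^nD_t^{ij}\Bigr)\Psi_j^T,\qquad
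D_t^{ij}=\epsilon_{t-i}\epsilon_{t-j}^T-\E(\epsilon_{t-i}\epsilon_{t-j}^T),
\]
where the series converges absolutely in mean. Fix $i,j$ and let $m=\min(i,j)$. The matrix $D_t^{ij}$ is $\mathcal F_{t-m}$-measurable, and by Assumption~\ref{asm:noise} it has mean zero given $\mathcal F_{t-m-1}$. So these matrices are uncorrelated across $t$. By the Cauchy--Schwarz inequality, $\E\|D_t^{ij}\|^2\leq\kappa$. Each average in parentheses thus has mean squared norm at most $\kappa/N$, and the triangle inequality gives
\[
\E\|\hG-G\|\leq K^2\sqrt{\kappa/N}.
\]

In the same way, the mean $\bar\bw$ of the raw $\bw_t$ satisfies $\E\|\bar\bw\|\leq K\sqrt{\Tr(\Sig)/N}$. The case $p=0$ shows that the sample mean $\bar\bz$ is $O_P(n^{-1/2})$. Centering subtracts from each $\bw_t$ the vector $\bv$ made of $p+1$ copies of $\bar\bz$. This changes $\hG$ by $\bv\bv^T-\bar\bw\bv^T-\bv\bar\bw^T=O_P(n^{-1})$.
\end{proof}

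\begin{remark}
Lemma~\ref{lem:compare} does not use Assumption~\ref{asm:noise}. It therefore also recovers the observation of \citet{hellstern2025} that the sample loss inherits the convergence of the sample autocovariances $\tilde\Gamma_h=n^{-1}\sum_{t=h+1}^n\bz_t\bz_{t-h}^T$. Each block of $\hG$ differs from the corresponding $\tilde\Gamma_h$ or $\tilde\Gamma_h^T$ only in its normalization and in at most $p$ summands. All summands have uniformly bounded expected norm, so the difference is $O_P(n^{-1})$. Thus, for a constant $c'$,
\[
|\hL(p)-L(p)|\leq c'\max_{0\leq h\leq p}\|\tilde\Gamma_h-\Gamma_h\|+O_P(n^{-1}).
\]
\end{remark}

Finally, we show that Assumption~\ref{asm:noise} cannot simply be dropped from Theorem~\ref{thm:sample} or Corollary~\ref{cor:order}.

\begin{example}\label{ex:counter}
Let $Y_t=Y_{t-1}/2+\xi_t$ be stationary, with independent standard normal $\xi_t$. Let $S>0$ be independent of this process, with $S^2$ equal to $1/2$ or $3/2$ with equal probability. Then $Z_t=SY_t$ follows \eqref{eq:model} with $p_0=1$ and uncorrelated, unit variance errors $\epsilon_t=S\xi_t$. It has the same autocovariances as $Y_t$ and satisfies Assumptions~\ref{asm:stab}--\ref{asm:irr}. Here $L(0)=4/3$, $L(p)=1$ for $p\geq1$, and $M=1/3$.

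The sample loss of $Z_t$ is $S^2$ times that of $Y_t$. Theorem~\ref{thm:sample}, applied to $Y_t$, gives $\hL(p)\to S^2L(p)$ in probability. Hence $|\hL(p)-L(p)|\to L(p)/2>0$. Now take $\lambda=1/4$. On the event $S^2=1/2$, the limiting score is $2/3$ at $p=0$ and at least $3/4$ at every $p\geq1$. So $\pMIC$ is inconsistent as well.
\end{example}

\end{document}
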